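\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hom}{\operatorname{Hom}}

\begin{document}

\title[The limits of universality for the glow]{The limits of universality for the glow of Fourier matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The glow of the Fourier matrix $F_G$ of an abelian group of order $N$ is the law $\mu_G$ of $\langle a,F_Gb\rangle$, with $a,b\in\mathbb T^N$ random. Banica showed that its normalized moments are independent of $G$, up to $O(N^{-4})$. We find how far this universality can be pushed. It is never exact: $\mu_G$ determines $G$. When $N$ has no prime factor below a prime $q$, its optimal order is $4,7,10$ at $q=2,3,5$, and is asymptotic to $3\log_2q$. If $G$ is not cyclic, and $q$ is the least prime with a noncyclic Sylow subgroup, then $\mu_G$ and $\mu_{\mathbb Z_N}$ are at total variation distance $N^{-(3+o(1))\log_2q}$ as $q\to\infty$, uniformly in $N$. Finally, the $2p$-th absolute moment is polynomial in $N$ for the Walsh matrices, as conjectured by Banica, while for $F_N$ it is a quasi-polynomial of minimal period $\exp(3^{p/3+o(p)})$.
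\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

The Fourier matrix of a finite abelian group $G$ is its character table, $F_G=(\chi(g))$. This is a complex Hadamard matrix of size $N=|G|$. The cyclic group $\mathbb Z_N$ produces the usual matrix $F_N$, and the groups $\mathbb Z_2^n$ produce the Walsh matrices. Let us multiply the rows and columns of $F_G$ by independent uniform elements of the unit circle $\mathbb T$, and add up the entries:
$$\Omega=\sum_{g\in G}\sum_{\chi\in\widehat G}a_gb_\chi\,\chi(g)$$

The law $\mu_G$ of this variable is called the glow of $F_G$. The notion is due to Banica \cite{ba1}, \cite{ba2}, and an account of the subject can be found in his book \cite{ba3}. Since $\mu_G$ is rotation invariant and compactly supported, it is determined by $N$ and by the numbers
$$M_p(G)=\int_{\mathbb T^N\times\mathbb T^N}\left(\frac{|\Omega|}{N}\right)^{2p}$$

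The main result of \cite{ba2} is a universality theorem: up to an error $O(N^{-4})$, the number $M_p(G)$ depends only on $p$ and $N$. The next term involves the $2$-torsion of $G$, by \cite[Lemma 3.5]{ba2}. What happens beyond this point is left open in \cite[Section 4]{ba2}. There, a universal measure is hoped for, the Walsh glow is conjectured to be polynomial in $N$, and it is reported, from computer experiments, that for $F_N$ it is not enough to separate even $N$ from odd $N$. We are not aware of later progress on these questions.

Our purpose here is to find how far universality extends. Write $G[j]=\{g\in G\,|\,jg=0\}$. For two non-isomorphic abelian groups of the same order, the relevant parameter is
$$d(G,G')=\min\left\{j\geq1\,\Big|\,|G[j]|\neq|G'[j]|\right\}$$

Our first result is that universality always breaks down at some point.

\bigskip

\noindent {\bf Theorem A.} {\em The glow of $F_G$ determines $G$. More precisely, if $G,G'$ are non-isomorphic and of the same order, and $d=d(G,G')$, then $M_{2d}(G)\neq M_{2d}(G')$. On the other hand, there are pairs with $d$ arbitrarily large whose moments $M_p$ agree for all $p\leq\gamma(d/\log^2d)^{1/3}$, where $\gamma>0$ is an absolute constant.}

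\bigskip

The order $4$ can nevertheless be improved, by excluding the small primes, and we can say by how much. We set $R(x)=\log x/\log\log x$, for $x\geq3$.

\bigskip

\noindent {\bf Theorem B.} {\em Let $q$ be prime. For the groups whose order has no prime factor less than $q$, each moment $M_p$ is universal up to $O_p(N^{-u(q)})$, where the best possible exponent satisfies
$$u(2)=4,\qquad u(3)=7,\qquad u(5)=10,\qquad u(q)=3\log_2q+O(R(q))$$}

The same exponent governs the measures themselves, and it does so even when $q$ is as large as $\sqrt N$. We denote by $\|.\|$ the total variation norm.

\bigskip

\noindent {\bf Theorem C.} {\em There is an absolute constant $C$ such that any two non-isomorphic abelian groups of order $N$ satisfy, with $d=d(G,G')$:
$$\|\mu_G-\mu_{G'}\|\leq\left(\frac{(\log N)^C}{N}\right)^{3\log_2d+1}$$
If $G'=\mathbb Z_N$, then $d$ is the least prime $q$ at which the Sylow subgroup of $G$ is not cyclic. In this case, for $q$ large enough, and with absolute implied constants,
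$$\|\mu_G-\mu_{\mathbb Z_N}\|=N^{-3\log_2q+O(R(q))}$$
and the least $p$ such that $M_p(G)\neq M_p(\mathbb Z_N)$ is $3\log_3q+O(R(q))$.}

\bigskip

As an example, for $N=q^2$ with $q$ a large prime, the glows of $F_N$ and of $F_q\otimes F_q$ are at distance $N^{-(3/2+o(1))\log_2N}$. Finally, regarding the dependence on $N$, we have:

\bigskip

\noindent {\bf Theorem D.} {\em For the Walsh matrices, $\int|\Omega|^{2p}$ is a polynomial in $N$. For $F_N$ it is a quasi-polynomial in $N$, whose minimal period $L_p$ satisfies $\log L_p=3^{p/3+O(p/\log p)}$ as $p\to\infty$.}

\bigskip

The proofs start from a two-sided version of the moment formula in \cite{ba2}. This writes $M_p(G)$ as a signed sum over certain integer matrices, with $G$ entering only through the torsion of their cokernels. The Walsh conjecture, and the existence of some period for $F_N$, follow at once. The main problem, for all the lower bounds, is to show that the signed sum does not cancel. The examples in Theorem A show that it can do so for a long time. We use two methods against this: a congruence modulo $2N^4$, for Theorem A, and an operation which charges each negative term to a term of smaller degree, for Theorems B, C, D.

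Several ingredients have precedents. That $F_G$ determines $G$ up to Hadamard equivalence, which is weaker than Theorem A, is well known, see Tadej \cite{tad}. The principle that short linear systems cannot see large torsion underlies the rectification theorems of Bilu, Lev and Ruzsa \cite{blr} and of Lev \cite{lev}, and our determinant bound is of the type given by Schinzel \cite{sch}. Producing a given determinant or torsion group from an addition chain is a known idea, see \cite{hik}, \cite{new}, and we reach the sharp constants by adapting Brauer's method \cite{bra}. Deriving quasi-polynomiality from the Smith normal form is as in Kamiya, Takemura and Terao \cite{ktt}. In their setting, that of central hyperplane arrangements, the minimality of the natural period is due to Higashitani, Tran and Yoshinaga \cite{hty}.

Section 1 contains the moment formula, and section 2 the proof of Theorem A. In section 3 we study the extremal terms of the formula. Theorems B and D are proved in section 4, and Theorem C in section 5. We end, in section 6, with some open questions.

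\section{Diagrams and torsion}

All our groups are abelian. Consider a set of $2p$ points, consisting of $p$ positive points and $p$ negative points, both numbered $1,\ldots,p$. We write $\varepsilon_e=\pm1$ for the sign of a point $e$. A block of degree $b\geq1$ is a subset having exactly $b$ points of each sign.

\begin{definition}\label{diag}
A diagram of degree $p$ is a pair $\Gamma=(\pi,\sigma)$ of partitions of the $2p$ points into blocks. We denote by $D(p)$ the set of these diagrams, and we associate to $\Gamma$:
\begin{enumerate}
\item The numbers of blocks, $r=|\pi|$ and $s=|\sigma|$. We call $\Gamma$ square if $r=s$.

\item The matrix $A_{uv}=\sum_{e\in u\cap v}\varepsilon_e$, where $u\in\pi$, $v\in\sigma$, and its rank $\rho$ over $\mathbb Q$.

\item The torsion subgroup $T$ of $\mathbb Z^r/A\mathbb Z^s$, and its minimal number of generators $t$.

\item The order, $\omega=(p-r)+(p-s)+\rho$.
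\end{enumerate}
\end{definition}

The rows and columns of $A$ have sum zero, so $r,s\geq\rho+1$, and $0\leq\omega\leq2p$. Conversely, any nonzero integer matrix with zero row and column sums comes from a diagram, once its zero rows and columns are deleted. Indeed, we can place in each cell $|A_{uv}|$ points having the sign of $A_{uv}$, and the degree is then $\frac12\sum|A_{uv}|$.

By the Smith normal form, $|T|$ is the greatest common divisor of the $\rho\times\rho$ minors of $A$, and exchanging $\pi,\sigma$ does not change $T$, up to isomorphism.

The diagrams will be weighted by means of the numbers $c_n=1,-1,4,-33,\ldots$ given by:
$$\log\sum_{n\geq0}\frac{z^n}{n!^2}=\sum_{n\geq1}c_n\frac{z^n}{n!^2}$$

We set $c(\pi)=\prod_{u\in\pi}c_{\deg u}$ and $c(\Gamma)=c(\pi)c(\sigma)$. A common pair of $\Gamma$ is a block of degree $1$ belonging to both $\pi$ and $\sigma$. Adding a common pair adds to $A$ a zero row and a zero column, so it raises the degree by $1$, and leaves $T,\omega,c(\Gamma)$ unchanged.

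For $a\in\mathbb T$ uniform we have $\int e^{xa+y\bar a}=\sum_n(xy)^n/n!^2$. Thus the joint cumulant of $m$ copies of $a$ and $n$ copies of $\bar a$ is $\delta_{mn}c_n$. Mixed cumulants of independent variables vanish, so the moment-cumulant formula reads, for any indices $i_e$ attached to the $2p$ points:
\begin{equation}\label{cum}
\int_{\mathbb T^N}\prod_ea_{i_e}^{\varepsilon_e}\,da=\sum_{\pi:\ i\text{ is constant on the blocks of }\pi}c(\pi)
\end{equation}

The numbers $c_n$ are classical, and their recurrence and arithmetic were studied by Kishore \cite{kis} and Carlitz \cite{car}. We include proofs of the facts that we need.

\begin{lemma}\label{cn}
The numbers $(-1)^{n-1}c_n$ are positive integers, so $c(\Gamma)$ is an integer of sign $(-1)^{r+s}$. In addition:
\begin{enumerate}
\item $|c_n|=\sum_{j=1}^{n-1}\binom{n-1}{j-1}\binom{n-1}{j}|c_jc_{n-j}|$, for $n\geq2$.

\item $|c_{n+1}|\leq n(n+1)|c_n|$.

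\item $\sum_{\Gamma\in D(p)}|c(\Gamma)|\leq p^{8p}$.

\item If $d$ is a power of a prime $q$, then $c_d\equiv1$ modulo $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The series $f=\sum z^n/n!^2$ satisfies $(zf')'=f$, so $h=zf'/f$ satisfies $zh'=z-h^2$. Writing $h=\sum(-1)^{n-1}h_nz^n$, we obtain $h_1=1$, and for $n\geq2$:
$$nh_n=\sum_{j=1}^{n-1}h_jh_{n-j}$$

Since $c_n=(-1)^{n-1}n!(n-1)!h_n$, this gives (1), as well as the first assertion.

(2) We must show that $h_{n+1}\leq h_n$. We have $h_2=1/2$, and for $n\geq2$, by induction:
$$(n+1)h_{n+1}=\sum_{j=1}^{n-1}h_jh_{n+1-j}+h_n\leq nh_n+h_n$$

(3) By (2) we have $|c_n|\leq n^{2n}$, so $|c(\pi)|\leq p^{2p}$. There are at most $p^{2p}$ partitions $\pi$.

(4) At $N=1$, formula (\ref{cum}) in degree $d$ says that $\sum_\pi c(\pi)=1$. Let $\mathbb Z_d$ rotate the positive points, and fix the negative ones. If $\pi$ is invariant, then each of its blocks is invariant, because it contains a negative point. Each block therefore contains all the positive points, and so $\pi$ has one block. The other orbits have size divisible by $q$, and the result follows.
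\end{proof}

Here is now the two-sided version of the moment formula in \cite{ba2}:

\begin{proposition}\label{mom}
For any group $G$ of order $N$ we have:
$$M_p(G)=\sum_{\Gamma\in D(p)}c(\Gamma)N^{-\omega}|\Hom(T,G)|$$
\end{proposition}

\begin{proof}
We expand $\Omega^p\overline{\Omega}^p$, and we apply (\ref{cum}) both to $a$ and to $b$:
$$\int|\Omega|^{2p}=\sum_{\Gamma\in D(p)}c(\Gamma)\sum_{g\in G^\pi}\sum_{\chi\in\widehat G^\sigma}\prod_{u,v}\chi_v(g_u)^{A_{uv}}$$

The sum over $\chi$ equals $N^s$ if $\sum_uA_{uv}g_u=0$ for all $v$, and vanishes otherwise. The solutions $g$ of this system are the morphisms from $\mathbb Z^r/A\mathbb Z^s\simeq\mathbb Z^{r-\rho}\times T$ to $G$. Thus $\Gamma$ contributes $c(\Gamma)N^{r+s-\rho}|\Hom(T,G)|$, and we have $r+s-\rho=2p-\omega$.
\end{proof}

If $T=\mathbb Z_{j_1}\times\ldots\times\mathbb Z_{j_t}$, then $|\Hom(T,G)|=|G[j_1]|\ldots|G[j_t]|\leq N^t$. When comparing two groups $G,G'$ of order $N$, we will always use the following notation:
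$$\delta(T)=|\Hom(T,G)|-|\Hom(T,G')|$$

\section{Rigidity}

In this section we read the moment formula modulo powers of $N$. The terms which matter are then the smallest ones. We first record some elementary facts.

\begin{lemma}\label{elem}
Let $G,G'$ be non-isomorphic, of order $N$, and let $d=d(G,G')$.
\begin{enumerate}
\item $d$ is a power of a prime $q$, and $d\leq\sqrt N$.

\item $v_q(\delta(\mathbb Z_d))<v_q(N)$, where $v_q$ is the $q$-adic valuation.

\item $\delta(T)$ is even, for any finite group $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $j\to|G[j]|$ determines $G$, and is multiplicative. Thus $d$ exists, and is a prime power $q^k$. The subgroups $G[q^{k-1}]$ and $G'[q^{k-1}]$ have the same size, so neither is the whole Sylow subgroup, for otherwise both would be. It follows that the numbers of cyclic factors of order $\geq q^k$ in the two Sylow subgroups are nonzero. They are distinct, so one of them is at least $2$, and $d^2\leq N$.

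(2) The number $\delta(\mathbb Z_d)$ is the difference of two distinct powers of $q$, both dividing $N$.

(3) The number $|\Hom(T,G)|$ is even precisely when $|T|$ and $N$ are both even.
\end{proof}

We can now prove that the glow remembers the group:

\begin{theorem}\label{rigid}
If $G,G'$ are non-isomorphic, of order $N$, and $d=d(G,G')$, then
$$N^{4d}\big(M_{2d}(G)-M_{2d}(G')\big)\equiv\frac12\binom{2d}{d}^2c_d^4\,N^3\delta(\mathbb Z_d)\not\equiv0\pmod{2N^4}$$
In particular, $\mu_G$ determines $G$ up to isomorphism.
\end{theorem}

\begin{proof}
By Proposition \ref{mom}, the quantity on the left is the integer
$$\sum_{\Gamma\in D(2d)}c(\Gamma)N^{r+s-\rho}\delta(T)$$

Only the diagrams with $\rho\geq1$ contribute. For these we have $r+s-\rho\geq\rho+2\geq3$, and by Lemma \ref{elem} (3) the terms with $r+s-\rho\geq4$ vanish modulo $2N^4$. We are left with the case $r=s=2$, $\rho=1$, where we have, for some $j\geq1$:
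$$A=\pm\begin{pmatrix}j&-j\\-j&j\end{pmatrix},\qquad T=\mathbb Z_j$$

There are $4d$ points, so $j\leq d$, and by the definition of $d$ only $j=d$ contributes. In this case each intersection $u\cap v$ consists of $d$ points of the same sign. Thus $\pi$ is one of the $\frac12\binom{2d}{d}^2$ partitions into two blocks of degree $d$, and $\sigma$ joins the positive half of each block to the negative half of the other. We have $c(\Gamma)=c_d^4$, and the congruence follows.

Now write $d=q^k$. By Kummer's theorem $v_q\binom{2d}{d}$ is the number of carries in the addition $d+d$ in base $q$, which is $v_q(2)$. Together with Lemma \ref{cn} (4) and Lemma \ref{elem} (2), this shows that the middle term in the statement has valuation
$$v_q(2)+3v_q(N)+v_q(\delta(\mathbb Z_d))<v_q(2N^4)$$

For the last assertion, it remains to note that $\mu_G$ determines $N$, since $\int|\Omega|^2=N^2$.
\end{proof}

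We will see that individual diagrams detect $d$-torsion already in degree $O(\log d)$. However, the index $2d$ above cannot be replaced by anything smaller than a power of $d$:

\begin{proposition}\label{pigeon}
There are $\gamma>0$, and pairs of non-isomorphic groups of equal order, with $d=d(G,G')$ arbitrarily large, such that $M_p(G)=M_p(G')$ for all $p\leq\gamma(d/\log^2d)^{1/3}$.
\end{proposition}

\begin{proof}
Let $x$ be large, and let $N=\prod_{\ell\leq x}\ell^2$, the product being over primes. By Chebyshev's estimate there are at least $\exp(\gamma_1x/\log x)$ groups of order $N$, with $\gamma_1>0$. Each is a product of two cyclic groups, so $|\Hom(T,G)|\leq|T|^2$. Also $|T|\leq4^p$, because a nonzero minor of $A$ is bounded by the product of the $1$-norms of its columns, and these norms have sum at most $2p$.

The moments $M_1(G),\ldots,M_P(G)$ are determined by the following $O(P^2)$ integers:
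$$\sum_{\Gamma\in D(p),\ \omega=j}c(\Gamma)|\Hom(T,G)|,\qquad p\leq P,\quad0\leq j\leq2p$$

By Lemma \ref{cn} (3) these are bounded by $16^PP^{8P}$, so there are $\exp(O(P^3\log P))$ possibilities for the whole list. With $P=[\gamma(x/\log^2x)^{1/3}]$ and $\gamma$ small, two non-isomorphic groups must have the same list. For these we have $d\leq x$, and also $2d>P$, by Theorem \ref{rigid}. Since $x/\log^2x$ is eventually increasing, the result follows.
\end{proof}

\section{Extremal diagrams}

We turn now to the largest terms in the moment formula. The first question is how large the degree and the order must be, for a given amount of torsion to appear.

\begin{lemma}\label{size}
For a diagram with $T\neq0$, the following hold:
\begin{enumerate}
\item $p\geq3\log_3|T|+2$ and $\omega\geq3\log_2|T|+2$.

\item If $|T|\geq3$ then $\omega\geq8$, and if $|T|\geq5$ then $\omega\geq11$.
\end{enumerate}
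\end{lemma}

\begin{proof}
By symmetry we can assume $s\geq r$. Pick a block of $\sigma$ of maximal degree, say $b_0$. Since the columns of $A$ add up to zero, we can find $\rho$ independent columns among the other ones. Let $b_1,\ldots,b_\rho$ be the degrees of the corresponding blocks.

A column of degree $b$ is a sum of $b$ differences of standard basis vectors, and a matrix whose columns are such differences has all its minors in $\{0,\pm1\}$. By multilinearity, the maximal minors of our $\rho$ columns are at most $b_1\ldots b_\rho$ in absolute value. One of them is nonzero, and is divisible by $|T|$. Using also $\omega\geq2(p-s)+\rho$, we obtain:
$$|T|\leq b_1\ldots b_\rho,\qquad p\geq b_0+\sum_{j=1}^\rho b_j,\qquad\omega\geq2(b_0-1)+\sum_{j=1}^\rho(2b_j-1)$$

We have $b_0\geq2$, and any integer $b\geq1$ satisfies $b\geq3\log_3b$ and $2b-1\geq3\log_2b$. This proves (1). As for (2), if $b_0=2$ then $\omega\geq2+3\lceil\log_2|T|\rceil$, and if $b_0\geq3$ then $\omega\geq4+3\log_2|T|$. Since $\omega$ is an integer, both cases give the result.
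\end{proof}

In particular, since $|T|\geq2^t$, any diagram satisfies $t\leq\omega/3$, and so:
\begin{equation}\label{twothirds}
N^{-\omega}|\Hom(T,G)|\leq N^{t-\omega}\leq N^{-2\omega/3}
\end{equation}

Both leading constants in Lemma \ref{size} (1) are sharp, for all large cyclic groups. The base $3$ is the right one for the degree, and the base $2$ for the order:

\begin{proposition}\label{chain}
For $b\in\{2,3\}$ and $d\geq3$ there is a diagram with $T=\mathbb Z_d$ and:
$$p\leq b\log_bd+O(R(d)),\qquad\omega\leq(2b-1)\log_bd+O(R(d))$$
\end{proposition}

\begin{proof}
Following Brauer's idea \cite{bra}, we prepare a table of small multiples, and then read the digits of $d$ in large groups. The extra constraint here is that all row and column sums must vanish, and we meet it by multiplying successive differences by $-b$.

Let $k\geq2$ be the least even number such that $K=b^k\geq\sqrt{\log d}$. We write
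$$d=\sum_{j=0}^md_jK^{m-j},\qquad0\leq d_j<K,\quad d_0\neq0$$
and we set $n=km$. Then $n\leq\log_bd$, and $K+m=O(R(d))$.

Consider the free abelian group with basis $z_0,\ldots,z_K,x_1,\ldots,x_{n+1}$. We set $x_0=z_0$ and $y_i=x_{i+1}-x_i$. We also set $w_i=z_{d_{i/k}}-z_0$ if $k$ divides $i$, and $w_i=0$ otherwise. Let $A$ be the matrix having the following columns:
\begin{enumerate}
\item[(a)] $z_{i+1}-2z_i+z_{i-1}$, for $1\leq i<K$.

\item[(b)] $y_0-w_0$, and $y_i+by_{i-1}-w_i$ for $1\leq i\leq n$.

\item[(c)] $y_n$.

\item[(d)] The opposite of the sum of all the above columns.
\end{enumerate}

All row and column sums vanish. In the cokernel, the relations (a), (b) eliminate one after the other $z_2,\ldots,z_K,x_1,\ldots,x_{n+1}$, and leave the free abelian group on $z_0$ and $g=z_1-z_0$. In this group we have $z_i-z_0=ig$, and since $(-b)^k=K$:
$$y_0=d_0g,\qquad y_{kj}=Ky_{k(j-1)}+d_jg$$

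Thus (c) reads $dg=0$, and (d) is redundant. The cokernel is therefore $\mathbb Z\times\mathbb Z_d$, and the rank is $\rho=K+n+1$.

It remains to add up the absolute values of the entries. The vector
$$y_i+by_{i-1}=x_{i+1}+(b-1)x_i-bx_{i-1}$$
has $1$-norm $2b$, and at most $m+1$ of the vectors $w_i$ are nonzero. Thus (a), (b), (c) contribute at most $2bn+O(K+m)$. In (d) everything telescopes except for the $w_i$, so this column contributes $O(m+1)$. We obtain a diagram with $p\leq bn+O(K+m)$, and with $\omega\leq2p-\rho\leq(2b-1)n+O(K+m)$.
\end{proof}

We must now deal with the signs. Square diagrams have positive weight, and the key fact is that any other diagram can be made smaller, without losing its torsion:

\begin{proposition}\label{reduce}
There is a map $\Gamma\to\Gamma^*$, from the non-square diagrams in $D(p)$ to $D(p-1)$, having the following properties:
\begin{enumerate}
\item $\omega(\Gamma^*)=\omega(\Gamma)-1$, and $T(\Gamma)$ is a quotient of $T(\Gamma^*)$.

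\item For any $\Delta\in D(p-1)$ we have $\sum_{\Gamma^*=\Delta}|c(\Gamma)|\leq2p^6|c(\Delta)|$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat the case $s>r$. The case $r>s$ is symmetric, and accounts for the factor $2$.

(1) View $\Gamma$ as a bipartite multigraph, with vertex set $\pi\sqcup\sigma$, and with the $2p$ points as edges. Let $k$ be its number of connected components. The rows of $A$ in each component add up to zero, so $\rho\leq r-k$, and $\ker A\subset\mathbb Q^\sigma$ has dimension greater than $k$. Thus there is a vector $y\in\ker A$ which is not constant on some component.

It follows that $y$ is not constant on the neighbors of some block $u\in\pi$. Since $u$ has points of both signs, we can find a positive point $e\in u\cap v$ and a negative point $f\in u\cap v'$, where $v,v'\in\sigma$ satisfy $y_v\neq y_{v'}$. From $(Ay)_u=0$ we see that $u\neq\{e,f\}$.

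We fix such a choice, and we define $\Gamma^*$ by merging $v$ with $v'$, deleting $e,f$, and renumbering the remaining points in increasing order. Its matrix $A^*$ is obtained from $A$ by replacing the columns $v,v'$ with their sum. Now observe that we have:
$$\mathbb Q^\sigma=\left\{x\,\big|\,x_v=x_{v'}\right\}\oplus\mathbb Qy$$

Thus $A$ and $A^*$ have the same image $V$ over $\mathbb Q$. So $r,\rho$ are unchanged, while $p,s$ drop by $1$, and hence $\omega$ drops by $1$. Also, the two torsion groups are the quotients of $V\cap\mathbb Z^r$ by the lattices $A^*\mathbb Z^{s-1}\subset A\mathbb Z^s$, and this gives the surjection.

(2) In order to recover $\Gamma$ from $\Delta$, we first choose the labels of $e,f$, in $p^2$ ways. Next, $\pi$ is obtained by adding $e,f$ to some block, say of degree $a$. By Lemma \ref{cn} (2) this multiplies the absolute weight by at most $a(a+1)$, and the sum of these factors over all blocks is at most $p^2$.

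Finally, $\sigma$ is obtained by adding $e,f$ to some block, say of degree $n-1$, and by splitting the result into two blocks $v\ni e$ and $v'\ni f$. There are $\binom{n-1}{j-1}\binom{n-1}{j}$ splittings with $\deg v=j$. By Lemma \ref{cn} (1), the total absolute weight of all splittings is exactly $|c_n|$, which is at most $n(n-1)|c_{n-1}|$. Summing over the blocks gives a last factor $p^2$.
\end{proof}

\section{Universality and periods}

We fix here the degree $p$, and we let $N$ vary. The natural universal approximation to the moments is obtained by ignoring the torsion:
$$U_p(N)=\sum_{\Gamma\in D(p)}c(\Gamma)N^{-\omega}$$

For a diagram $\Gamma$ and a prime $\ell$, we set $t_\ell=\dim_{\mathbb F_\ell}T/\ell T$.

\begin{definition}
For $q$ prime, $u(q)$ is the minimum of $\omega-t_\ell$, over all primes $\ell\geq q$, and all diagrams of any degree having $t_\ell\geq1$.
\end{definition}

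This number is the exact order of universality, in the following sense:

\begin{theorem}\label{order}
Let $q$ be prime.
\begin{enumerate}
\item If $N=|G|$ has no prime factor less than $q$, then $M_p(G)=U_p(N)+O_p(N^{-u(q)})$.

\item There are $p$, a prime $\ell\geq q$ and $\kappa>0$ such that, with $N=\ell^n\to\infty$:
$$M_p(\mathbb Z_\ell^n)-M_p(\mathbb Z_N)=\kappa N^{-u(q)}+O(N^{-u(q)-1})$$

\item We have $u(2)=4$, $u(3)=7$, $u(5)=10$, and for $q\geq3$:
$$3\log_2q+1\leq u(q)\leq3\log_2q+O(R(q))$$
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In terms of the Sylow subgroups $G_\ell$ we have $|\Hom(T,G)|\leq\prod_{\ell\geq q}|G_\ell|^{t_\ell}$. If $t_\ell=0$ for all $\ell\geq q$, the diagram contributes equally to $M_p(G)$ and to $U_p(N)$. Otherwise the product is at most $N^{\max_{\ell\geq q}t_\ell}$, and both contributions are $O_p(N^{-u(q)})$.

(2) Choose $\ell$ and $p$ at which the minimum is attained. For our two groups we have $\delta(T)=0$ if $t_\ell=0$, and $\delta(T)=N^{t_\ell}+O(1)$ otherwise. Thus the formula holds, with $\kappa$ being the sum of $c(\Gamma)$ over the diagrams in $D(p)$ having $t_\ell\geq1$ and $\omega-t_\ell=u(q)$. All these diagrams are square, since otherwise $\Gamma^*$ would contradict minimality. Thus $\kappa>0$.

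(3) Since $|T|\geq q^{t_\ell}$, Lemma \ref{size} (1) gives:
$$\omega-t_\ell\geq t_\ell(3\log_2q-1)+2$$

This proves the general lower bound. The upper bound follows from Proposition \ref{chain}, with $b=2$ and $d=q$. The inequalities $u(3)\geq7$ and $u(5)\geq10$ follow from the above estimate when $t_\ell\geq2$, and from Lemma \ref{size} (2) when $t_\ell=1$. Finally, consider the following matrices:
$$\begin{pmatrix}2&-2\\-2&2\end{pmatrix}\qquad
\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}\qquad
\begin{pmatrix}2&-1&-1&0\\0&2&-1&-1\\-1&0&2&-1\\-1&-1&0&2\end{pmatrix}$$

Their cofactors are all equal to $2,3,5$ respectively. They come from diagrams of degrees $4,6,8$ and of orders $5,8,11$, and this gives the three values in the statement.
\end{proof}

Observe that, by (2), no other choice of $U_p(N)$ can improve the exponent in (1).

Recall that a function of $N$ is a quasi-polynomial of period $L$ if it agrees with a polynomial on each residue class modulo $L$. The minimal period divides all the periods.

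\begin{theorem}\label{period}
The moments $\int|\Omega|^{2p}=N^{2p}M_p(G)$ have the following properties:
\begin{enumerate}
\item For $G=\mathbb Z_\ell^n$, with $\ell$ a fixed prime, they are polynomials in $N=\ell^n$.

\item For $G=\mathbb Z_N$ they are quasi-polynomials in $N$. The minimal period $L_p$ is the least common multiple of the exponents of the groups $T(\Gamma)$, with $\Gamma\in D(p)$.

\item $\log L_p=3^{p/3+O(p/\log p)}$, as $p\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Here $|\Hom(T,G)|=N^{t_\ell}$, and Proposition \ref{mom} applies.

(2) Let $L$ be the least common multiple in the statement. Since $|\Hom(T,\mathbb Z_N)|=|T[N]|$ depends only on $N$ modulo $L$, this number is a period. If it is not minimal, then $L/q$ is a period, for some prime $q$. The polynomials for the classes $0$ and $L/q$ must then coincide. But their difference is:
$$\sum_{\Gamma\in D(p)}c(\Gamma)\big(|T|-|T[L/q]|\big)N^{2p-\omega}$$

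The diagrams which contribute are those for which $L/q$ does not annihilate $T$, and such diagrams exist, by the definition of $L$. If one of them is not square, then $\Gamma^*$, with a common pair added, is a contributing diagram of smaller order. Thus the contributing diagrams of minimal order are all square. Our polynomial therefore has a positive leading coefficient, which is a contradiction.

(3) By Lemma \ref{size}, all the exponents are at most $3^{p/3}$. Conversely, by Proposition \ref{chain} with $b=3$, and by adding common pairs, $L_p$ is divisible by all the integers up to $3^{p/3-O(p/\log p)}$. We conclude by Chebyshev's estimate, $\log{\rm lcm}(1,\ldots,x)\asymp x$.
\end{proof}

\section{Total variation}

We pass now from moments to measures. The degree will have to grow with $N$, so from now on all implied constants are absolute. We need one more estimate on diagrams:

\begin{lemma}\label{nopair}
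A diagram having no common pair satisfies $\omega\geq p/4$.
\end{lemma}

\begin{proof}
Call a block small if it has degree $1$. A block of degree $b\geq2$ has at most $4(b-1)$ points. Thus at most $4(p-r)$ points lie outside the small blocks of $\pi$, and $\sigma$ has at least $p-2(p-s)$ small blocks. So at least $p-2(p-s)-4(p-r)$ small blocks of $\sigma$ meet only small blocks of $\pi$.

Since there is no common pair, the corresponding columns of $A$ form the oriented incidence matrix of a multigraph without loops, with all degrees at most $2$. A spanning forest of this multigraph contains at least half of its edges. Thus $2\rho\geq p-2(p-s)-4(p-r)$, and the result follows.
\end{proof}

Let us write $X=\Omega/N=\sum_ga_gw_g$, where $w=F_Gb/N$ is a unit vector. By integrating first over $a$, we obtain:
$$M_p(G)=\int\sum_{\sum k_g=p}\binom{p}{k}^2\prod_g|w_g|^{2k_g}\,db\leq p!$$

In particular $\int e^{|X|^2/2}\leq2$. With $\Lambda=\log N$, this gives:
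\begin{equation}\label{tail}
\mathbb P(|X|>\Lambda^2)\leq2e^{-\Lambda^4/2}
\end{equation}

With these estimates, we can prove the upper bound:

\begin{proposition}\label{upper}
There is an absolute constant $C$ such that, for $G,G'$ non-isomorphic of order $N$, and with $u=3\log_2d(G,G')+1$, we have $\|\mu_G-\mu_{G'}\|\leq(\Lambda^C/N)^u$.
\end{proposition}

\begin{proof}
We have $N\geq4$, so $\Lambda>1$, and by increasing $C$ we can assume that $N$ is large. We set $d=d(G,G')$ and $\eta=(\Lambda^{264}/N)^u$. Since $d\leq\sqrt N$, we have $\eta\geq e^{-O(\Lambda^2)}$.

(1) \underline{Low frequencies}. By rotation invariance, the characteristic function of $X$ is:
$$\phi_G(\xi)=\int e^{2i{\rm Re}(\bar\xi X)}=Z_G(-|\xi|^2),\qquad Z_G(z)=\sum_{p\geq0}M_p(G)\frac{z^p}{p!^2}$$

Let $p!^2y_p(G)$ be the sum in Proposition \ref{mom}, restricted to the diagrams having no common pair, with $y_0=1$. There are $\binom pj^2j!$ ways of placing $j$ common pairs, so:
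$$Z_G(z)=e^z\sum_{p\geq0}y_p(G)z^p$$

From $M_p\leq p!$ we get $|y_p|\leq2^p/p!$, so this is an identity of entire functions.

If $\delta(T)\neq0$, then one of the $t$ invariant factors of $T$ is at least $d$. Thus $|T|\geq2^{t-1}d$, and Lemma \ref{size} gives $\omega-t\geq u$. If there is no common pair, then by (\ref{twothirds}) and Lemma \ref{nopair} we have as well $\omega-t\geq p/6$. Using $|\delta(T)|\leq N^t$ and Lemma \ref{cn} (3), we obtain:
$$|y_p(G)-y_p(G')|\leq p^{8p}N^{-\max(u,p/6)}$$

Assume now $|\xi|\leq\Lambda^2$. For $p\leq\Lambda^5$ we have $p^{8p}|\xi|^{2p}\leq\Lambda^{44p}$, and so:
$$|y_p(G)-y_p(G')|\cdot|\xi|^{2p}\leq(\Lambda^{264}/N)^{\max(u,p/6)}\leq\eta$$

The terms with $p>\Lambda^5$ add up to at most $2\sum_{p>\Lambda^5}(2\Lambda^4)^p/p!\leq e^{-\Lambda^5}$. We conclude that $\phi_G-\phi_{G'}=O(\Lambda^5\eta)$ on the disk $|\xi|\leq\Lambda^2$.

(2) \underline{High frequencies}. Let $E$ be the event that $|w_g|^2\leq N^{-1/2}$ for all $g$. By Hoeffding's inequality, applied to the real and imaginary parts of $w_g$, its complement has probability at most $4Ne^{-\sqrt N/4}=O(\eta)$. Consider the measure $\nu_G=\mathbb P(\{X\in\cdot\}\cap E)$, and its characteristic function $\psi_G=\phi_G+O(\eta)$. Integrating over $a$ gives, in terms of the Bessel function $J_0$:
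$$\psi_G(\xi)=\int_E\prod_gJ_0(2|\xi w_g|)\,db$$

We have $J_0(2x)=1-x^2+O(x^4)$ at zero, $|J_0(2x)|<1$ for $x>0$, and $J_0(2x)=O(x^{-1/2})$ at infinity. Thus $|J_0(2x)|\leq(1+\alpha x^2)^{-1/4}$, for some absolute $\alpha>0$. On $E$ the numbers $|w_g|^2$ lie in $[0,N^{-1/2}]$ and have sum $1$, so by concavity of the logarithm:
$$|\psi_G(\xi)|\leq\left(1+\frac{\alpha|\xi|^2}{\sqrt N}\right)^{-\sqrt N/4}$$

It follows that $\int_{|\xi|>\Lambda^2}|\psi_G|^2=O(e^{-\alpha\Lambda^4/4})=O(\eta^2)$, and the same holds for $G'$.

(3) \underline{Conclusion}. By Plancherel's theorem $\nu_G,\nu_{G'}$ have densities, whose difference has $L^2$ norm $O(\Lambda^7\eta)$. By Cauchy-Schwarz, its $L^1$ norm on the disk of radius $\Lambda^2$ is $O(\Lambda^9\eta)$. The mass outside this disk is $O(\eta)$, by (\ref{tail}), and so is the mass that we removed with the complement of $E$. Thus $\|\mu_G-\mu_{G'}\|=O(\Lambda^9\eta)$, which gives the result.
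\end{proof}

For the lower bound we take $G'=\mathbb Z_N$. We have $|G[j]|\geq\gcd(j,N)=|G'[j]|$ for all $j$, so $\delta\geq0$. Also, $d(G,\mathbb Z_N)$ is the least prime $q$ at which the Sylow subgroup of $G$ is not cyclic. In order to use Proposition \ref{reduce}, we need the following monotonicity property:

\begin{lemma}\label{mono}
In this situation, if $T$ is a quotient of $T^*$ and $|T^*|<q^2$, then $\delta(T)\leq\delta(T^*)$.
\end{lemma}

\begin{proof}
We can assume $\delta(T)>0$, so that $|T|$ has a prime factor $\ell\geq q$. Then $T=\mathbb Z_\ell\times S$ and $T^*=\mathbb Z_\ell\times S^*$, where $|S^*|<q$, and $S$ is a quotient of $S^*$. Since $\delta(S)=0$, we have:
$$\delta(T)=\delta(\mathbb Z_\ell)|\Hom(S,G)|$$

The same formula holds for $T^*,S^*$, and $\Hom(S,G)$ embeds into $\Hom(S^*,G)$.
\end{proof}

We can now finish the proof of Theorem C:

\begin{theorem}\label{tv}
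Let $G$ be noncyclic of order $N$, and assume that $q=d(G,\mathbb Z_N)$ exceeds a suitable absolute constant.
\begin{enumerate}
\item The least $p$ such that $M_p(G)\neq M_p(\mathbb Z_N)$ is $3\log_3q+O(R(q))$.

\item $\|\mu_G-\mu_{\mathbb Z_N}\|=N^{-3\log_2q+O(R(q))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare the following two sums, the first of which is $M_p(G)-M_p(\mathbb Z_N)$:
$$S_p=\sum_{\Gamma\in D(p)}c(\Gamma)N^{-\omega}\delta(T),\qquad W_p=\sum_{\Gamma\in D(p)}|c(\Gamma)|N^{-\omega}\delta(T)$$

(1) Let $p$ be minimal such that $W_p>0$. By Lemma \ref{size}, and by Proposition \ref{chain} with $b=3$ and $d=q$, we have $p=3\log_3q+O(R(q))$. Since $q$ is large, Lemma \ref{size} shows that $|T|<q^2$ for all diagrams of degree at most $p$.

If a non-square diagram $\Gamma\in D(p)$ had $\delta(T)>0$, then Lemma \ref{mono}, applied to $\Gamma^*$, would give $W_{p-1}>0$. Thus only square diagrams contribute, and $S_p=W_p>0$.

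(2) We will repeatedly use the following estimate, which comes from $N\geq q$:
\begin{equation}\label{logs}
\Lambda^{O(\log q)}=N^{O(\log\log q)}
\end{equation}

With this, the upper bound follows from Proposition \ref{upper}. For the lower bound, Proposition \ref{chain} with $b=2$ and $d=q$ provides a diagram of degree $P=O(\log q)$ and of order $\omega_0\leq3\log_2q+O(R(q))$, with $\delta(T)\geq1$. Choose $p\leq P$ maximizing $W_p$. Then:
$$W_p\geq N^{-\omega_0},\qquad W_p\geq W_{p-1}$$

Let us bound the contribution to $W_p$ of the non-square diagrams. By Proposition \ref{reduce} and Lemma \ref{mono}, those with $|T(\Gamma^*)|<q^2$ contribute at most:
$$\frac{2p^6}{N}W_{p-1}\leq\frac18W_p$$

Those with $|T(\Gamma^*)|\geq q^2$ have $\omega(\Gamma)\geq6\log_2q$, by Lemma \ref{size} applied to $\Gamma^*$. By (\ref{twothirds}) and Lemma \ref{cn} (3), they contribute at most:
$$P^{8P}N^{-4\log_2q}\leq N^{-4\log_2q+O(\log\log q)}\leq\frac18N^{-\omega_0}\leq\frac18W_p$$

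The square diagrams have positive weight, so $S_p\geq W_p/2\geq N^{-\omega_0}/2$.

On the other hand, let us split the integrals of $|X|^{2p}$ at $|X|=\Lambda^2$. Using Cauchy-Schwarz, the bound $M_{2p}\leq(2p)!$ and (\ref{tail}) for the outer parts, we obtain:
$$S_p\leq\Lambda^{4p}\|\mu_G-\mu_{\mathbb Z_N}\|+2\sqrt{2(2p)!}\,e^{-\Lambda^4/4}$$

Since $p,\omega_0=O(\Lambda)$, the last term is at most $N^{-\omega_0}/4$. Thus the distance is at least $\Lambda^{-4p}N^{-\omega_0}/4$, and (\ref{logs}) finishes the proof.
\end{proof}

\section{Concluding remarks}

Non-isomorphic groups never have the same glow, but their glows can be closer than any power of $N$, and for the comparison with $F_N$ we have found the asymptotics of the exponent. Several questions remain:
\begin{enumerate}
\item How many moments are needed in order to recover a group of order $N$? By Lemma \ref{elem} and Theorem \ref{rigid} the first $2\sqrt N$ are enough, and by Theorem \ref{tv} the answer is $(3/2+o(1))\log_3N$ when $N$ is the square of a prime. The groups in Proposition \ref{pigeon} are very large, and do not rule out a general bound $O(\log N)$.

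\item What is the true size of $u(q)-3\log_2q$? Our error term comes from the table of multiples in Proposition \ref{chain}, and we have no matching lower bound.

\item Does the glow characterize $F_G$, up to equivalence, among all the complex Hadamard matrices? The proof of Theorem \ref{rigid} relies on divisibility by powers of $N$, which is not available in that generality.
\end{enumerate}

Finally, Theorem \ref{period} expresses the Walsh moments as explicit sums over diagrams, but it does not provide a closed formula for the Walsh glow. That problem, raised in \cite{ba2}, is not solved here.

\end{document}
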